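# A Short Proof of the Dual Stochastic Maximum Principle for Nonsmooth Constrained Linear Convex Control

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the dual stochastic maximum principle of Dela Vega and Zheng for linear convex control with random coefficients and control constraints. Sufficiency follows from one identity, and necessity from evaluating that identity along one direction. We keep their rank condition on the diffusion and their differentiability and integrability requirements on the conjugate terminal cost. We need no domination condition on the conjugate running cost, which may take the value $+\infty$. We also recover their primal-dual relation when the state and the control have equal dimension. When the control has larger dimension, we show by example that this relation needs a restriction, and we prove the restricted form.

**Keywords:** linear convex stochastic control, dual stochastic maximum principle, proximal point, primal-dual relation.

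**AMS MSC2010:** 93E20, 49N05, 49N15

## 1 Introduction

Maximum principles and conjugate duality are two classical ways to characterize an optimal solution, see the books [14] and [13] respectively. They meet in linear convex (LC) stochastic control, where a convex cost is minimized subject to a linear stochastic differential equation (SDE). The dual of such a problem is again a control problem, with its own stochastic maximum principle (SMP) and its own adjoint backward SDE (BSDE).

Several papers develop this connection. [1] introduces conjugate duality for stochastic control and expresses optimality through Fenchel equalities. [4] establishes the primal SMP for LC problems with random coefficients. [8] solves a constrained mean-variance problem through its dual. [9] obtains a dual SMP for a scalar state and quadratic costs. Dela Vega and Zheng [6] treat multidimensional states and nonsmooth costs. Their main theorem, [6, Theorem 2], is a necessary and sufficient SMP for a transformed dual problem, from which they derive a primal-dual relation.

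The only proof of that theorem we know is the one in [6], modelled on [9]. It differentiates the cost in every direction, which requires an integrable bound on the difference quotients of the conjugate running cost $\phi$. It then passes from an integral inequality to a pointwise one through exceptional sets and separability, converts directional derivatives into a subgradient, and recovers the control constraint by conjugacy. Sufficiency is proved separately with a Hamiltonian. One could instead invoke the subdifferential calculus of integral functionals [3, 12], but this moves the pointwise step into a measurable selection theorem.

Our contribution is a proof that needs none of these steps (Theorem 1). We write the increment of the dual cost exactly and test it along a single direction, built from the amounts by which the optimality conditions fail. This shows that a sum of nonnegative terms vanishes, and all the conditions follow together. The function $\phi$ is never differentiated, so the bound on its difference quotients is not needed. The whole proof consists of Itô's product rule, an elementary lemma, and the short Appendix.

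The ingredients are known. The direction comes from Moreau's proximal point [10]. Pointwise resolvents are used to identify subdifferentials of integral functionals in [2, Chapter II], and [5, 11] characterize stationary controls as fixed points of a proximal gradient step. A bounded test process that detects the violation of a constraint appears in [7, Lemma 5.4.2] and is applied in [9, Remark 13]. What we add is the use of one such process to obtain the entire dual SMP.

We also revisit the primal-dual relation [6, Theorems 3 and 4], stated there for state dimension $n$ and control dimension $m\ge n$. We prove it for $n=m$. For $n<m$ it can fail, because the transformed dual problem sees only controls in an $n$-dimensional subspace, and we prove it with the corresponding restriction. The dual SMP itself holds for all $n\le m$.

Section 2 sets up the model and the two tools. Section 3 states the dual SMP (Theorem 1) and proves the primal-dual relation (Theorems 2 and 3). Section 4 contains two examples, and Section 5 a summary. Theorem 1 is proved in the Appendix.

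## 2 Primal and Dual Problems

The model is that of [6]. Let $(W_1,\dots,W_d)$ be a standard Brownian motion on $[0,T]$ with its augmented natural filtration. We write $\mathcal H$ for the progressively measurable processes with $E\int_0^T|a|^2dt<\infty$, and $\mathcal S$ for those with $E\sup_t|a(t)|^2<\infty$, in any dimension. Put $\langle a,b\rangle:=E\int_0^Ta^\top b\,dt$. The abbreviation a.e. refers to $P\otimes\mathrm{Leb}$. Linear SDEs and BSDEs with bounded coefficients and square-integrable data have unique solutions, in $\mathcal S$ and $\mathcal S\times\mathcal H$ respectively [14, Theorems 1.6.16 and 7.2.2].

Let $K\subseteq\mathbb R^m$ be nonempty, closed and convex, and let $\mathcal A:=\{u\in\mathcal H:u\in K\text{ a.e.}\}$. The state associated with $u\in\mathcal A$ solves

$$dX=(AX+Bu)\,dt+\sum_{i=1}^d(C_iX+D_iu)\,dW_i,\qquad X(0)=x_0\in\mathbb R^n,\tag{1}$$

where the matrix coefficients are progressively measurable and bounded. The primal problem is

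$$\text{minimize}\quad J(u):=E\Big[\int_0^Tf(t,X,u)\,dt+g(X(T))\Big]\quad\text{over }u\in\mathcal A.\tag{2}$$

The random functions $f$ and $g$ are real-valued, convex in $(x,u)$ and in $x$ respectively, and $C^1$ in $x$. For fixed arguments, $f$ is progressively measurable and $g$ is $\mathcal F_T$-measurable. As in [6], $J$ is real-valued, that is, both cost terms are integrable for every $u\in\mathcal A$. The primal adjoint equation is

$$dp_1=\Big[f_x(t,X,u)-A^\top p_1-\sum_{i=1}^dC_i^\top q_{1,i}\Big]dt+\sum_{i=1}^dq_{1,i}\,dW_i,\qquad p_1(T)=-g_x(X(T)).\tag{3}$$

Write $M:=\mathbb R^n\times K$. For $v=(\alpha,\beta)\in\mathbb R^n\times\mathbb R^m$ and $y\in\mathbb R^n$, the conjugate costs are

$$\phi(t,v):=\sup_{\xi\in M}\{\xi^\top v-f(t,\xi)\},\qquad h(y):=\sup_{x}\{-x^\top y-g(x)\}.\tag{4}$$

They are convex with values in $(-\infty,+\infty]$, and measurable because the suprema may be taken over countable dense sets. By definition,

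$$f(t,\xi)+\phi(t,v)\ge\xi^\top v\quad(\xi\in M),\qquad g(x)+h(y)\ge-x^\top y.\tag{5}$$

By [13, Theorem 23.5], equality holds in these if and only if, respectively,

$$\xi\in\partial\phi(t,v),\qquad y=-g_x(x).\tag{6}$$

For differentiable $h$, the second condition is equivalent to $x=-h_y(y)$, so [6, Assumption 4] is then automatic.

Given $y\in\mathbb R^n$ and $\alpha,\beta_1,\dots,\beta_d\in\mathcal H$, the dual state solves

$$dY=\Big[\alpha-A^\top Y-\sum_{i=1}^dC_i^\top\beta_i\Big]dt+\sum_{i=1}^d\beta_i\,dW_i,\qquad Y(0)=y.\tag{7}$$

Our first tool is the usual product formula, with an error term in the diffusion. Suppose that $u,r_i\in\mathcal H$ and that $X\in\mathcal S$ satisfies $dX=(AX+Bu)dt+\sum_i(C_iX+D_iu+r_i)dW_i$. In Itô's formula for $X^\top Y$ the terms containing $A$ and $C_i$ cancel from the drift, leaving

$$E[X(T)^\top Y(T)]=X(0)^\top y+\langle X,\alpha\rangle+\Big\langle u,B^\top Y+\sum_{i=1}^dD_i^\top\beta_i\Big\rangle+\sum_{i=1}^d\langle r_i,\beta_i\rangle.\tag{8}$$

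The stochastic integrals have mean zero by the Burkholder-Davis-Gundy and Cauchy-Schwarz inequalities, since their integrands are sums of products of a process in $\mathcal S$ and a process in $\mathcal H$.

Our second tool is Moreau's decomposition [10], applied at each $(\omega,t)$.

**Lemma 1.** *For any progressively measurable $\mathbb R^{n+m}$-valued processes $\xi$ and $v$, there is a progressively measurable process $w$ such that*

$$\xi-w\in M\quad\text{and}\quad\xi-w\in\partial\phi(t,v+w).$$

*Proof.* For each $(\omega,t)$, the continuous, strongly convex function

$$F(\eta):=f(t,\eta)-v^\top\eta+\tfrac12|\eta-\xi|^2$$

has a unique minimizer $\zeta$ on $M$. Set $w:=\xi-\zeta$. For $\eta\in M$ and $s\in(0,1]$, convexity of $f$ gives

$$0\le\frac{F(\zeta+s(\eta-\zeta))-F(\zeta)}{s}\le f(t,\eta)-f(t,\zeta)-(v+w)^\top(\eta-\zeta)+\frac s2|\eta-\zeta|^2.$$

Letting $s\downarrow0$ shows that $\zeta$ attains the supremum defining $\phi(t,v+w)$, so $\zeta\in\partial\phi(t,v+w)$.

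For compact $Q$ we have $\{\zeta\in Q\}=\{\inf_{M\cap Q}F=\inf_MF\}$. Both infima may be taken over fixed countable sets, so $\zeta$ is progressively measurable. $\square$

## 3 Transformed Dual Problem and Primal-Dual Relation

The transformation in [6] treats the argument $\beta$ of $\phi$ as a control in place of $\beta_d$. It uses the following condition, which is [6, Assumption 3].

**Assumption 1.** *$n\le m$, $D_d$ has rank $n$, and $D_d^\dagger:=D_d^\top(D_dD_d^\top)^{-1}$ is uniformly bounded.*

A *dual control* is a tuple $z=(y,\alpha,\beta_1,\dots,\beta_{d-1},\beta)$ with $y\in\mathbb R^n$ and the other entries in $\mathcal H$. We write $v=(\alpha,\beta)$. Its state $Y\in\mathcal S$ solves (7) with

$$\beta_d:=(D_d^\dagger)^\top\Big(\beta-B^\top Y-\sum_{i<d}D_i^\top\beta_i\Big),\tag{9}$$

and depends linearly on $z$. The transformed dual problem is

$$\text{minimize}\quad\tilde\Psi(z):=x_0^\top y+E\Big[\int_0^T\phi(t,v)\,dt+h(Y(T))\Big].\tag{10}$$

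Applying (5) along any primal control shows that both cost terms have integrable negative parts. Hence $\tilde\Psi$ takes values in $(-\infty,+\infty]$.

Define

$$\delta:=\beta-B^\top Y-\sum_{i=1}^dD_i^\top\beta_i.$$

Since $D_dD_d^\dagger=I_n$, equation (9) says that $(D_d^\dagger)^\top\delta=0$. Therefore

$$u^\top\delta=0\quad\text{whenever }u\in\operatorname{range}D_d^\dagger.\tag{11}$$

For the dual control $\hat z$ under consideration, with state $\hat Y$, we require the following.

**Assumption 2.** *$\tilde\Psi(\hat z)<\infty$, the function $h$ is $C^1$ with $E|h_y(\hat Y(T))|^2<\infty$, and $E[h(Y(T))]<\infty$ for every dual control.*

The adjoint equation for $\hat z$ is

$$d\hat p_2=\big[(A-BD_d^\dagger C_d)\hat p_2+BD_d^\dagger\hat q_{2,d}\big]dt+\sum_{i=1}^d\hat q_{2,i}\,dW_i,\qquad\hat p_2(T)=-h_y(\hat Y(T)).\tag{12}$$

**Theorem 1.** *Let Assumptions 1 and 2 hold, and put $\hat u:=D_d^\dagger(\hat q_{2,d}-C_d\hat p_2)$. Then $\hat z$ is optimal for (10) if and only if, a.e.,*

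$$\begin{cases}\hat p_2(0)=x_0,\\ (\hat p_2,\hat u)\in\partial\phi(t,\hat\alpha,\hat\beta),\\ \hat u\in K,\\ \hat q_{2,i}=C_i\hat p_2+D_i\hat u,\quad i=1,\dots,d-1.\end{cases}\tag{13}$$

The proof is in the Appendix.

**Remark 1.** Theorem 1 contains [6, Theorem 2]. Substituting for $\hat u$ turns (13) into [6, (21)]. Our conditions on $h$ follow from [6, Assumption 2], the last one by taking $\epsilon=1$ in the bound on the difference quotient of $h$. The corresponding bound for $\phi$ is not used.

Finiteness of $\tilde\Psi(\hat z)$ is implicit in [6] and loses nothing. A minimizer has finite cost unless $\tilde\Psi\equiv+\infty$, and a control satisfying (13) has cost $-J(\hat u)$, as the proof of Theorem 2 shows.

We turn to the primal-dual relation, which we derive from Fenchel equalities as in [1]. For any $u\in\mathcal A$ and any dual control $z$, formulas (5) and (8) give

$$J(u)+\tilde\Psi(z)\ge\langle u,\delta\rangle.\tag{14}$$

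By (6), equality holds if $(X,u)\in\partial\phi(t,v)$ a.e. and $Y(T)=-g_x(X(T))$. By (11), the right side of (14) vanishes on

$$\mathcal A^\dagger:=\{u\in\mathcal A:u\in\operatorname{range}D_d^\dagger\text{ a.e.}\}.$$

If $n=m$, then $\mathcal A^\dagger=\mathcal A$ and $\delta=0$ for every $z$.

**Theorem 2.** *Let Assumptions 1 and 2 hold, let $\hat z$ be optimal for (10), and define $\hat u$ as in Theorem 1. Then $\hat u$ minimizes $J$ over $\mathcal A^\dagger$, $J(\hat u)=-\tilde\Psi(\hat z)$, and the state and adjoint processes of $\hat u$ are*

$$\hat X=\hat p_2,\qquad\hat p_1=\hat Y,\qquad\hat q_{1,i}=\hat\beta_i,\quad i=1,\dots,d,$$

*with $\hat\beta_d$ given by (9). If $\hat\delta=0$, in particular if $n=m$, then $\hat u$ is optimal for (2).*

*Proof.* The drift in (12) is $A\hat p_2+B\hat u$, and $\hat q_{2,d}=C_d\hat p_2+D_d\hat u$. So (13) shows that $\hat u\in\mathcal A^\dagger$ and that its state is $\hat X=\hat p_2$.

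By (13) and the terminal condition in (12), both inequalities in (5) are equalities along these processes. The first equality gives $\hat\alpha=f_x(t,\hat X,\hat u)$, since $x$ is unconstrained in (4). The second gives $\hat Y(T)=-g_x(\hat X(T))$. Thus $(\hat Y,\hat\beta_1,\dots,\hat\beta_d)$ solves (3).

Equality holds in (14), so $J(\hat u)=-\tilde\Psi(\hat z)$. For any $u\in\mathcal A$, (14) now reads $J(u)-J(\hat u)\ge\langle u,\hat\delta\rangle$, which proves both optimality claims. $\square$

For the converse we do not quote the primal SMP, since Lemma 1 also yields the part of it that we need.

**Theorem 3.** *Let Assumption 1 hold and let $h$ be $C^1$. Let $\hat u$ be optimal for (2), with state $\hat X$ satisfying $f_x(\cdot,\hat X,\hat u)\in\mathcal H$ and $E|g_x(\hat X(T))|^2<\infty$, and let $(\hat p_1,\hat q_1)$ solve (3). Suppose that $\hat u\in\mathcal A^\dagger$, which is automatic if $n=m$. Then the dual control $\hat z$ given by*

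$$\hat y=\hat p_1(0),\quad\hat\alpha=f_x(t,\hat X,\hat u),\quad\hat\beta_i=\hat q_{1,i}\ (i<d),\quad\hat\beta=B^\top\hat p_1+\sum_{i=1}^dD_i^\top\hat q_{1,i}\tag{15}$$

*is optimal for (10). Its state and adjoint processes are*

$$\hat Y=\hat p_1,\qquad\hat p_2=\hat X,\qquad\hat q_{2,i}=C_i\hat X+D_i\hat u,\quad i=1,\dots,d,$$

*and $\hat u=D_d^\dagger(\hat q_{2,d}-C_d\hat p_2)$.*

*Proof.* With $Y=\hat p_1$, formula (9) returns $\hat q_{1,d}$. Comparing (3) with (7), we get $\hat Y=\hat p_1$ and $\hat\delta=0$.

Put $\xi:=(\hat X,\hat u)$ and $L(\eta):=f(t,\xi+\eta)-f(t,\xi)-\hat v^\top\eta$. Take $w$ from Lemma 1 for $\xi$ and $\hat v$. Since $\xi-w$ attains the supremum defining $\phi(t,\hat v+w)$ and $\xi\in M$, we have $L(-w)\le-|w|^2$.

Write $(a,b):=-w/(1+|w|)\in\mathbb R^n\times\mathbb R^m$. For $\epsilon\in(0,1]$, the control $\hat u+\epsilon b$ lies in $\mathcal A$. Its state is $\hat X+\epsilon X$, where $X$ solves (1) with control $b$ and initial value $0$. By optimality and (8),

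$$0\le E\int_0^TL(\epsilon X,\epsilon b)\,dt+E\big[g(\hat X(T)+\epsilon X(T))-g(\hat X(T))-\epsilon g_x(\hat X(T))^\top X(T)\big].\tag{16}$$

The function $L$ is convex, and it vanishes at the origin together with its $x$-gradient. Hence, pointwise as $\epsilon\downarrow0$,

$$L(\epsilon X,\epsilon b)\le\epsilon L(a,b)+(1-\epsilon)L\Big(\frac{\epsilon(X-a)}{1-\epsilon},0\Big)\le-\frac{\epsilon|w|^2}{1+|w|}+o(\epsilon).$$

After division by $\epsilon$, both integrands in (16) decrease as $\epsilon\downarrow0$ and are integrable at $\epsilon=1$. The second tends to zero. Monotone convergence therefore gives $w=0$ a.e., that is, $\xi\in\partial\phi(t,\hat v)$.

Equality thus holds in (14) for $(\hat u,\hat z)$. Since $\hat u\in\mathcal A^\dagger$, we obtain $\tilde\Psi(\hat z)=-J(\hat u)\le\tilde\Psi(z)$ for every $z$. Finally, $D_d^\dagger D_d\hat u=\hat u$ and $\hat X(T)=-h_y(\hat Y(T))$. So the stated pair $(\hat p_2,\hat q_2)$ satisfies the formula for $\hat u$ and solves (12). $\square$

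**Remark 2.** For $n=m$, Theorems 2 and 3 contain [6, Theorems 3 and 4]. The proof of [6, Theorem 3] uses $\hat\delta=0$, which does not follow from (9) when $n<m$. The conclusion of [6, Theorem 4] includes the formula $\hat u=D_d^\dagger(\hat q_{2,d}-C_d\hat X)$, so it can hold only if $\hat u\in\mathcal A^\dagger$.

## 4 Examples

### 4.1 Conjugate running cost with infinite values

Let Assumption 1 hold and let $g(x)=\frac12|x|^2$. Then $h(y)=\frac12|y|^2$, and Assumption 2 holds at every dual control of finite cost, whatever $f$ and $K$ are.

For instance, take $f=0$ and let $K$ be a closed convex cone with polar cone $K^\circ$. Then $\phi$ is zero on $\{0\}\times K^\circ$ and $+\infty$ elsewhere, so its difference quotients have no integrable bound. Theorem 1 still applies, and the two middle conditions in (13) become

$$\hat\alpha=0,\qquad\hat\beta\in K^\circ,\qquad\hat u\in K,\qquad\hat u^\top\hat\beta=0.$$

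The analogous case of the scalar model is handled by a separate argument in [9, Remark 13].

### 4.2 More controls than states

Take $n=d=1$, $m=2$, $x_0=0$, $K=\mathbb R^2$, $D_1=(1,0)$, and let $A$, $B$, $C_1$ vanish. With $e=(0,1)^\top$, let

$$f(x,u)=\tfrac12\big(x^2+|u-e|^2\big),\qquad g(x)=\tfrac12x^2.$$

Then $\phi(\alpha,\beta)=\frac12(\alpha^2+|\beta+e|^2-1)$ and $h(y)=\frac12y^2$. Assumptions 3 and 4 of [6] clearly hold. All four cost functions have gradients of linear growth, the condition given in [6] as sufficient for its Assumptions 1 and 2. (We read the bounds in those assumptions as depending on the direction, as that condition requires and as in [9, Assumption 5].)

The dual state satisfies $dY=\alpha\,dt+D_1\beta\,dW_1$, and

$$\tilde\Psi(y,\alpha,\beta)=\tfrac12E\Big[\int_0^T\big(\alpha^2+|\beta+e|^2\big)dt+Y(T)^2\Big]-\frac T2.$$

The unique minimizer is $(0,0,-e)$. Its state and adjoint processes vanish, so it produces $\hat u=0$. But $J(0)=T/2$ and $J(e)=0$, so $\hat u$ is not optimal over $\mathcal A$.

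Conversely, the primal optimizer $e$ has zero state and adjoint processes. Formula (15) produces the dual control $0$, whose cost $0$ exceeds the minimum $-T/2$.

Hence the restrictions in Theorems 2 and 3 cannot be omitted when $n<m$.

## 5 Conclusions

Under Assumptions 1 and 2, the dual SMP of [6] follows from one identity and one proximal variation, with no bound on the difference quotients of $\phi$. The same tools give the primal-dual relation for $n=m$, and for $n<m$ subject to a restriction to $\mathcal A^\dagger$. We have not treated a nondifferentiable $h$, for which the terminal condition in (12) would have to become an inclusion.

## Appendix: Proof of Theorem 1

*Proof.* Put $\xi:=(\hat p_2,\hat u)$ and $r_i:=\hat q_{2,i}-C_i\hat p_2-D_i\hat u$, so that $r_d=0$. Equation (12) reads

$$d\hat p_2=(A\hat p_2+B\hat u)\,dt+\sum_{i=1}^d(C_i\hat p_2+D_i\hat u+r_i)\,dW_i.$$

Since $\hat u\in\operatorname{range}D_d^\dagger$, formulas (8) and (11) give, for every dual control $z$ with state $Y$,

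$$-E\big[h_y(\hat Y(T))^\top Y(T)\big]=\hat p_2(0)^\top y+\langle\xi,v\rangle+\sum_{i<d}\langle r_i,\beta_i\rangle.$$

The state of $\hat z+z$ is $\hat Y+Y$. Therefore

$$\tilde\Psi(\hat z+z)-\tilde\Psi(\hat z)=(x_0-\hat p_2(0))^\top y-\sum_{i<d}\langle r_i,\beta_i\rangle+E\int_0^TG(v)\,dt+E[R(Y(T))],\tag{17}$$

where

$$G(v):=\phi(t,\hat v+v)-\phi(t,\hat v)-\xi^\top v,\qquad R(a):=h(\hat Y(T)+a)-h(\hat Y(T))-h_y(\hat Y(T))^\top a.$$

Both $G$ and $R$ are convex and vanish at $0$, and $R\ge0$.

*Sufficiency.* If (13) holds, the first two terms on the right of (17) vanish and $G\ge0$. So $\hat z$ is optimal.

*Necessity.* Let $\hat z$ be optimal, and take $w$ from Lemma 1 for $\xi$ and $\hat v$. The subgradient inequality at $\hat v+w$ is

$$\phi(t,\hat v)\ge\phi(t,\hat v+w)-(\xi-w)^\top w,$$

that is, $G(w)\le-|w|^2$. By convexity, $G(sw)\le-s|w|^2$ for $s\in[0,1]$. Let $z$ be the dual control with

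$$y=\hat p_2(0)-x_0,\qquad\beta_i=r_i\ \ (i<d),\qquad v=\frac{w}{1+|w|}.$$

For $\epsilon\in(0,1]$, optimality and (17) applied to $\epsilon z$ give

$$|\hat p_2(0)-x_0|^2+\sum_{i<d}\langle r_i,r_i\rangle+E\int_0^T\frac{|w|^2}{1+|w|}\,dt\le E\Big[\frac{R(\epsilon Y(T))}{\epsilon}\Big].$$

The quotient on the right tends to $0$ as $\epsilon\downarrow0$, because $h$ is differentiable. By convexity it lies between $0$ and $R(Y(T))$, which is integrable by Assumption 2. Dominated convergence shows that the left side is zero.

Thus $\hat p_2(0)=x_0$, and $r_i=0$ and $w=0$ a.e. With $w=0$, Lemma 1 says that $\xi\in\mathbb R^n\times K$ and $\xi\in\partial\phi(t,\hat v)$. These are the four conditions (13). $\square$
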